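\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{argmax}

\title{\LARGE \bf A leader--follower approach to convergence in a network allocation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the decentralized algorithm of Fagnani and Franci for peer-to-peer storage with hard capacity constraints. We give a short proof, under the original hypotheses, that the algorithm completes the allocation and concentrates on the optimal states as the noise vanishes. The proof has two steps. First, the pieces of data that can never move fill all the space they have access to, which the strict Hall condition forbids. Second, one allocation can imitate any sequence of moves of another, and the two then agree on every piece that has moved. No alternating paths and no theorems of matching theory are used.
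\end{abstract}

\section{Introduction}

In a cooperative storage network, each device backs up its data on its neighbors and hosts their data in return. Fagnani and Franci \cite{FF} model this as a potential game and let the devices update their choices by log-linear learning. Since space is limited, one device can obstruct another, and it is not obvious that the dynamics can get anywhere near an optimum.

The main result of \cite{FF} (Theorem 6 and Corollaries 7 and 12 there) shows that it can. Under Hall's condition, all the data are eventually stored. Under the strict form of the condition, the process is also ergodic on the complete allocations, with a Gibbs invariant law that selects the optima in the limit of small noise. The difficulty lies in two reachability statements: a partial allocation can always be completed, and a complete allocation can be transformed into any other.

We prove both statements without constructing the required paths. One observation on the data that can never move (Lemma \ref{frozen}) gives the first statement, and shows that under the strict condition every piece of data can be moved somehow. For the second (Proposition \ref{connected}), we let one allocation lead and another follow. The follower can keep up with an \emph{arbitrary} sequence of moves, so nothing has to be known about how the leader gets a given piece to move. The only outside facts we use are elementary properties of finite Markov chains.

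After a comparison with earlier proofs, Sections \ref{model} and \ref{algorithm} recall the model and the algorithm. Section \ref{analysis} contains all the proofs, Section \ref{example} traces the argument on a small network, and Section \ref{conclusions} concludes.

\subsection{Related Work}

The model goes back to \cite{FFG}, and builds on potential games \cite{MS} and log-linear learning \cite{Blume}. The analysis in \cite{FF} works with shortest paths in an auxiliary graph that depends on the current state. Completion is proved by a double induction. Connectivity is proved by a further induction on path length, carried out over pairs of states at minimal distance. That proof already moves an atom towards its position in a second state (Lemma 10), and performs a chosen transfer in two states at once (Proposition 11). Our two operations descend from these steps. Our contribution is to combine them so that every move can be copied, which makes the auxiliary graph, the shortest paths and the minimal pairs unnecessary.

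Connectivity is also known in the language of matching reconfiguration. Ito et al.\ \cite[Lemma 1]{Ito} (see also \cite[Lemma 16]{BHIM}) characterize when one maximum matching can be transformed into another. The usual argument splits the symmetric difference into paths and cycles, finds an alternating path from a free vertex to each cycle, shifts along it, turns the cycle, and shifts back. A concise version, for matchings that miss one vertex and based on Berge's theorem, is in \cite[Theorem 3]{Odd}. Our proof needs neither the decomposition nor the alternating paths, and so never has to examine how a path meets a cycle. Proposition \ref{connected} is moreover a special case of Wdowinski's much more general topological theorem \cite[Theorem 2.2]{Wd}, proved by a Sperner-type lemma or by homology.

The splitting of demands and capacities into units is standard. Lemma \ref{frozen} is a path-free form of the counting step in the classical augmenting-path proof of Hall's theorem \cite{Hall}. The notion of a frozen vertex comes from graph recoloring (see, e.g., \cite{Frozen}). The passage from reachability to the probabilistic statements is routine and follows \cite{FF}; we include it for completeness.

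\section{The storage model}\label{model}

Let $\mc G=(\mc X,\mc E)$ be a finite directed graph, whose nodes are called units. Unit $x$ owns $\alpha_x$ atoms of data and has room for $\beta_x$ atoms, where $\alpha_x,\beta_x$ are non-negative integers. It may store data in the units of $N_x=\{y : (x,y)\in\mc E\}$. For $D\subseteq\mc X$, write $N(D)=\bigcup_{x\in D}N_x$.

A \emph{partial allocation state} is a matrix $W$ of non-negative integers, indexed by $\mc X\times\mc X$ and vanishing outside $\mc E$, such that
\begin{equation}\label{constraints}
W^x:=\sum_y W_{xy}\le\alpha_x,\qquad W_y:=\sum_x W_{xy}\le\beta_y\qquad\text{for all }x,y.
\end{equation}
It is an \emph{allocation state} if $W^x=\alpha_x$ for all $x$. These matrices form finite sets $\mc W_p$ and $\mc W$, respectively. We put $\|W\|=\sum_xW^x$, and denote the matrix units by $e_{xy}$.

\subsection{Conditions on the capacities}

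The two hypotheses of interest are Hall's condition
\begin{equation}\label{hall}
\sum_{x\in D}\alpha_x\le\sum_{y\in N(D)}\beta_y\qquad\text{for all }D\subseteq\mc X,
\end{equation}
and its strict form
\begin{equation}\label{strict}
\sum_{x\in D}\alpha_x<\sum_{y\in N(D)}\beta_y\qquad\text{for all nonempty }D\subseteq\mc X.
\end{equation}
Clearly \eqref{hall} is necessary for $\mc W\ne\emptyset$. We do not assume its sufficiency, which will be a by-product of Theorem \ref{completion}.

\subsection{The optimization problem}

The aim is to maximize a functional $\Psi:\mc W_p\to\mathbb R$ over $\mc W$. In \cite{FF} it is a sum of row and column terms, $\Psi(W)=\sum_xf_x(W_{x\cdot})+\sum_yg_y(W_{\cdot y})$, but its form plays no role below.

\section{The game and the algorithm}\label{algorithm}

Each unit $x$ controls its own row of $W$ and has a utility $U_x:\mc W_p\to\mathbb R$. We only require $\Psi$ to be a potential: if $W,W'\in\mc W_p$ differ in row $x$ alone, then
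\begin{equation}\label{potential}
U_x(W')-U_x(W)=\Psi(W')-\Psi(W).
\end{equation}
For the functionals above, one can take $U_x(W)=f_x(W_{x\cdot})+\sum_{y\in N_x}g_y(W_{\cdot y})$.

\subsection{The algorithm}

A vector $\xi\in\{0,1\}^{\mc X}$ records which units are on, and $\one$ denotes the vector in which all are. The resources available to $x$ are
$$N_x(W,\xi)=\{y\in N_x : W_y<\beta_y,\ \xi_y=1\}.$$
A unit $x$ that is on chooses its updates from a set $\mc M_x(W,\xi)\subseteq\mc W_p\setminus\{W\}$. Every $W'$ in this set satisfies $(W')^x\ge W^x$, and differs from $W$ only in entries $(x,y)$ with $\xi_y=1$. Throughout, the family of these sets is assumed to be \emph{admissible}:
\begin{enumerate}
\item[(i)] if $W^x<\alpha_x$ and $y\in N_x(W,\xi)$, then $W+ne_{xy}\in\mc M_x(W,\xi)$ for some $n\ge1$;
\item[(ii)] if $W_{xy}>0$, $\xi_y=1$ and $z\in N_x(W,\xi)\setminus\{y\}$, then $W-e_{xy}+e_{xz}\in\mc M_x(W,\xi)$;
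\item[(iii)] for $W,W'\in\mc W$, we have $W'\in\mc M_x(W,\xi)$ if and only if $W\in\mc M_x(W',\xi)$.
\end{enumerate}
These are the definitions of \cite{FF}, with their evident intended readings. In particular, availability refers to the total load $W_y$, and the empty set is excluded in \eqref{strict}.

Fix $\gamma>0$ and let $Z_x(W,\xi)=\sum_{W'\in\mc M_x(W,\xi)}e^{\gamma U_x(W')}$. The algorithm is the continuous-time Markov chain $(W(t),\xi(t))$ with the following transitions. Unit $x$ switches on at rate $\nu_x^{on}$ and off at rate $\nu_x^{off}$. While on, it replaces $W$ by $W'\in\mc M_x(W,\xi)$ at rate
\begin{equation}\label{rates}
\nu_x^{act}\,\frac{e^{\gamma U_x(W')}}{Z},\qquad
Z=\begin{cases}Z_x(W,\xi)&\text{if }\|W'\|>\|W\|,\\
\max\{Z_x(W,\xi),Z_x(W',\xi)\}&\text{if }\|W'\|=\|W\|.\end{cases}
\end{equation}

\section{Analysis of the algorithm}\label{analysis}

Let $\mc L_p$ be the directed graph on $\mc W_p$ with an edge from $W$ to $W'$ whenever $W'\in\mc M_x(W,\one)$ for some $x$, and let $\mc L$ be its restriction to $\mc W$. The behavior of the algorithm will be deduced from two facts:
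\begin{enumerate}
\item under \eqref{hall}, the set $\mc W$ can be reached from every vertex of $\mc L_p$;
\item under \eqref{strict}, every vertex of $\mc L$ can be reached from every other.
\end{enumerate}

Regard the $\alpha_x$ atoms of each unit $x$ as distinct objects, and divide the space of each unit $y$ into $\beta_y$ \emph{slots}. An atom of $x$ is \emph{adjacent} to a slot of $y$ if $y\in N_x$. For a set $A$ of atoms, let $\Gamma(A)$ be the set of slots adjacent to some atom of $A$. If $D$ is the set of owners of these atoms, then \eqref{hall} gives
\begin{equation}\label{count}
|A|\le\sum_{x\in D}\alpha_x\le\sum_{y\in N(D)}\beta_y=|\Gamma(A)|,
\end{equation}
and \eqref{strict} gives $|A|<|\Gamma(A)|$ for $A\neq\emptyset$.

A \emph{placement} $\sigma$ puts some of the atoms into distinct slots, each placed atom $a$ in a slot $\sigma(a)$ adjacent to it. It is \emph{complete} if all atoms are placed. A \emph{move} takes one placed atom to an adjacent vacant slot. We write $\sigma\sim\sigma'$ if a sequence of moves, possibly empty, leads from $\sigma$ to $\sigma'$. Moves can be undone, so this is an equivalence relation.

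The matrix of a placement counts, in entry $(x,y)$, the atoms of $x$ lying in slots of $y$. It belongs to $\mc W_p$, and it belongs to $\mc W$ exactly when the placement is complete. Every $W\in\mc W_p$ arises in this way, since by \eqref{constraints} there are enough atoms and slots to realize its entries one after another. By (ii), a move either leaves the matrix unchanged or takes it along an edge of $\mc L_p$.

Given $\sigma$, call an atom (placed or not) \emph{frozen} if no slot adjacent to it is vacant in any $\sigma'\sim\sigma$.

\begin{lemma}\label{frozen}
Let $\sigma$ be a placement. Under \eqref{hall}, every frozen atom is placed. Under \eqref{strict}, no atom is frozen.
\end{lemma}

\begin{proof}
Let $F$ be the set of frozen atoms. A slot of $\Gamma(F)$ is never vacant, so it holds an atom that no sequence of moves can displace. That atom is frozen, since it could move as soon as it had an adjacent vacancy. Distinct slots hold distinct atoms, so
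$$|\Gamma(F)|\le|\{a\in F : a\text{ is placed}\}|\le|F|.$$
Under \eqref{hall}, equality holds throughout by \eqref{count}. Under \eqref{strict}, $F$ must be empty.
\end{proof}

The first of the two facts is now immediate.

\begin{theorem}\label{completion}
Under \eqref{hall}, every $W\in\mc W_p$ is the start of a path in $\mc L_p$ that ends in $\mc W$.
\end{theorem}

\begin{proof}
If $W\notin\mc W$, a placement with matrix $W$ has an unplaced atom, owned by $x$ say. By Lemma \ref{frozen}, some sequence of moves produces a vacant slot adjacent to this atom. The resulting matrix $W'$ is reachable from $W$, has the same row sums, and has $N_x(W',\one)\ne\emptyset$. By (i), one more edge increases $\|W'\|$. Repeat until the total is $\sum_x\alpha_x$.
\end{proof}

\begin{corollary}\label{absorption}
Assume \eqref{hall}, and let $\nu_x^{on},\nu_x^{act}>0$ for all $x$. From any initial state, with probability one, $W(t)\in\mc W$ for all sufficiently large $t$.
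\end{corollary}

\begin{proof}
From any state, the chain can switch all units on and then follow the path of Theorem \ref{completion}, using transitions of positive rate. It cannot leave $\mc W\times\{0,1\}^{\mc X}$, because row sums never decrease. A finite chain almost surely enters a set that is accessible from every state.
\end{proof}

We turn to the behavior of the chain after the allocation is complete.

\begin{proposition}\label{reversible}
On $\mc W\times\{0,1\}^{\mc X}$, the chain satisfies detailed balance with respect to
$$\rho(W,\xi)=e^{\gamma\Psi(W)}\prod_{x:\,\xi_x=1}\nu_x^{on}\prod_{x:\,\xi_x=0}\nu_x^{off}.$$
\end{proposition}

\begin{proof}
If $\xi'$ is obtained from $\xi$ by switching $x$ on, then $\rho(W,\xi)\nu_x^{on}=\rho(W,\xi')\nu_x^{off}$. Next, let $W,W'\in\mc W$ differ in row $x$ alone, with $\xi_x=1$. By (iii), the two updates between them are both allowed or both forbidden. If they are allowed, their rates \eqref{rates} have the same denominator. Balance then reduces to $\Psi(W)+U_x(W')=\Psi(W')+U_x(W)$, which is \eqref{potential}.
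\end{proof}

Here is the second fact.

\begin{proposition}\label{connected}
Under \eqref{strict}, any two complete placements $\sigma,\tau$ satisfy $\sigma\sim\tau$. Hence $\mc L$ contains a path from any allocation state to any other.
\end{proposition}

\begin{proof}
We apply moves to the \emph{leader} $\sigma$ and the \emph{follower} $\tau$ until they coincide. Call an atom $b$ \emph{settled} if currently $\sigma(b)=\tau(b)$. Each of the following operations leaves the atoms it moves settled, and does not affect the others.

\smallskip
\emph{Align.} As long as there is an atom $b$ whose slot $\sigma(b)$ is vacant in $\tau$, move $b$ there in $\tau$. Each step settles a new atom, so this stops. Every slot occupied in $\sigma$ is then occupied in $\tau$. The two placements occupy equally many slots, so they now have the same vacant slots.

\smallskip
\emph{Copy.} After aligning, any move of the leader, say of $b$ to $s$, is also legal for the follower. Move $b$ to $s$ in both.

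\smallskip
Let $a$ be an unsettled atom. By Lemma \ref{frozen} it is not frozen, so some sequence of moves from $\sigma$ ends by moving $a$. Let the leader perform this sequence, with the follower aligning before each move and then copying it. Now $a$ is settled, and so is every atom that was settled before. Repeat until all atoms are settled.
\end{proof}

Together, these results give the convergence theorem.

\begin{corollary}\label{main}
Assume \eqref{strict}, and let $\nu_x^{on},\nu_x^{off},\nu_x^{act}>0$ for all $x$. On $\mc W\times\{0,1\}^{\mc X}$ the chain is ergodic and reversible, and its unique invariant law is $\rho$, normalized. From any initial state in $\mc W_p\times\{0,1\}^{\mc X}$,
\begin{equation}\label{gibbs}
\lim_{t\to\infty}\mathbb P\big(W(t)=W\big)=\frac{e^{\gamma\Psi(W)}}{\sum_{V\in\mc W}e^{\gamma\Psi(V)}}\qquad\text{for all }W\in\mc W.
\end{equation}
As $\gamma\to\infty$, this law tends to the uniform law on $\argmax_{W\in\mc W}\Psi(W)$.
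\end{corollary}

\begin{proof}
Let $W,W'\in\mc W$. To go from $(W,\xi)$ to $(W',\xi')$, switch all units on, follow a path given by Proposition \ref{connected}, and switch off the units with $\xi'_x=0$. The restricted chain is therefore irreducible. Being finite and in continuous time, it converges to its unique invariant law, which Proposition \ref{reversible} identifies. By Corollary \ref{absorption} and the strong Markov property, the limit is the same from every initial state. Summing over $\xi$ gives \eqref{gibbs}. Finally, the maximizers have equal weights in \eqref{gibbs}, and the relative weight of any other state tends to $0$ as $\gamma\to\infty$.
\end{proof}

\medskip
\noindent{\bf Remark:} It is also assumed in \cite{FF} that a unit loses utility whenever it unilaterally lowers the amount of data it stores. In that case the maximizers above are Nash equilibria. A unilateral deviation within $\mc W$ cannot pay by \eqref{potential}, and any other deviation lowers the amount stored.

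\medskip
\noindent{\bf Remark:} The same proof describes the components of $\mc L$ when only \eqref{hall} holds. Call $D$ \emph{tight} if it gives equality in \eqref{hall}, and let $T$ be the union of the tight sets. Then two allocation states are joined in $\mc L$ if and only if their rows indexed by $T$ agree.

Indeed, the data of a tight set $D$ fill $N(D)$ in every allocation state, so no unit of $D$ can alter its row. Conversely, suppose the rows indexed by $T$ agree. By realizing these rows first, choose placements $\sigma,\tau$ that agree on all atoms owned by $T$. The frozen set $F$ of $\sigma$ is unchanged by moves and satisfies $|\Gamma(F)|\le|F|$, so by \eqref{count} its owners form a tight set. Thus no unsettled atom is frozen, which is all that the proof of Proposition \ref{connected} needs.

\section{An example}\label{example}

Take $\mc X=\{1,2,3,4\}$, $\alpha=(1,1,1,0)$, $\beta=(1,1,1,1)$ and
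$$N_1=\{3,4\},\quad N_2=\{1,3,4\},\quad N_3=\{1,2\},\quad N_4=\{1\}.$$
Condition \eqref{strict} holds. Write a placement as the list of the units hosting the atoms of $1$, $2$ and $3$. The placements $(3,4,1)$ and $(4,3,1)$ differ by an exchange of two atoms, neither of which can move at first. To settle atom $2$, the leader moves atom $3$ and then atom $2$.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Operation & Leader & Follower & Settled atoms\\
\hline
start & $(3,4,1)$ & $(4,3,1)$ & $3$\\
copy: atom $3$ to unit $2$ & $(3,4,2)$ & $(4,3,2)$ & $3$\\
copy: atom $2$ to unit $1$ & $(3,1,2)$ & $(4,1,2)$ & $2,3$\\
align: atom $1$ to unit $3$ & $(3,1,2)$ & $(3,1,2)$ & $1,2,3$\\
\hline
\end{tabular}
\end{center}

Reading down the follower's column and back up the leader's gives a path between the two initial placements.

\section{Conclusions}\label{conclusions}

The convergence theorem of Fagnani and Franci, for every admissible family of updates and every potential, follows from two observations. Frozen atoms fill their own neighborhood, and two complete placements can be made to agree on every atom that is not frozen. Like the original proof, this one gives no useful bound on the mixing time, which would require taking the transition rates into account.

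\end{document}
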